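\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cube}{\{0,1\}^k}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\AND}{AND}
\DeclareMathOperator{\OR}{OR}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{Fixed points of nonnegative autoencoders:\\ a square-root law for the bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
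We determine how many binary inputs an autoencoder with nonnegative weights can reconstruct exactly. Let $k$ be the input dimension and $l$ the width of the bottleneck. If the encoder and decoder are monotonic and weakly scalable, then at most $2^l$ binary vectors are fixed points. If they are only monotonic, then reconstructing all binary vectors still requires $l\ge k$. We prove that, nevertheless, the width needed to reconstruct $99\%$ of them is $\Theta(\sqrt{k}\log k)$. More generally, for $l\geq k^{\varepsilon}$ the largest possible fraction of fixed points has order $\min\{1,l/(\sqrt{k}\log k)\}$, and for every $\delta\le1/2$ the width needed to reconstruct all but a fraction $\delta$ of the inputs has order $\min\{k,\sqrt{k\log(1/\delta)}\log(k/\delta)\}$. The construction applies to any input distribution, with a width governed by the fluctuations of the total intensity of the input. At the price of one logarithmic factor, it can be carried out by networks of polynomial size. The results also answer a question of Reiniger and Yeager on subposets of the Boolean lattice, up to a constant factor, in the range $l\ge k^\varepsilon$.
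\end{abstract}

\section{Introduction}\label{intro}

Autoencoders with nonnegative weights are used because they describe their inputs by additive, interpretable features \cite{Lemme,Chorowski}. The constraint makes every layer preserve the coordinatewise order, and this is known to limit the functions that a network can represent \cite{MR,Wang}. An autoencoder, however, only has to reproduce the identity mapping, which does preserve order. The relevant question is therefore how narrow its bottleneck can be.

Piotrowski, Cavalcante, and Gabor \cite{PCG} study nonnegative autoencoders through their fixed points, which are the inputs recovered without error. They distinguish networks that are nonnegative, monotonic, and weakly scalable (class $A_{0,1,2}$), networks that are nonnegative and monotonic (class $A_{0,1}$), and networks that are merely nonnegative (class $A_0$). With standard activation functions, these classes arise, respectively, from nonnegative weights and biases, from nonnegative weights and real biases, and from real weights and biases. For the first class, they prove under a primitivity condition that the fixed point set is an interval. For the other two they obtain existence results. They leave open how rich the fixed point sets of $(A_{0,1})$-networks can be and which inputs can be approximate fixed points, and they suggest that nonnegativity need not prevent adequate reconstruction \cite[Section~6]{PCG}.

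We give a quantitative answer for binary inputs, and then extend the construction to real inputs. The least bottleneck width for inputs in $\cube$ turns out to be as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Class of encoder and decoder & All inputs are fixed & $99\%$ of inputs are fixed\\
\midrule
$A_{0,1,2}$ & $k$ & $k$\\
$A_{0,1}$ & $k$ & $\Theta(\sqrt{k}\log k)$\\
$A_0$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The entry $\Theta(\sqrt k\log k)$ is the main result; the others are elementary. It shows that an autoencoder without negative weights can compress independent fair bits exactly, with high probability, into a vanishing fraction of the input dimension. It also shows that no choice of depth, size, or monotonic activation functions does better.

The closest earlier work is in order theory. A set of binary vectors can be fixed by an $(A_{0,1})$-autoencoder of width $l$ precisely when its Dushnik--Miller dimension \cite{DM} is at most $l$. Reiniger and Yeager \cite[Question~3.1]{RY} asked for the largest size of such a set. For fixed $l$ and large $k$, a theorem of Lu and Milans \cite{LM} bounds this size by $(l+O(\sqrt l))\binom{k}{\lfloor k/2\rfloor}$; see \cite{Tomon} for related bounds. In the other direction, Brightwell, Kierstead, Kostochka, and Trotter \cite{BKKT} proved the bound $O(d^2\log k)$ for the dimension of levels of the Boolean lattice at distance $d$. A constant fraction of the lattice occupies $\Omega(\sqrt k)$ levels, and there this bound is no better than the trivial bound $k$. This is unavoidable for complete levels: by a theorem of Dushnik \cite{Dushnik}, the $\lceil2\sqrt k\rceil+1$ central levels already have dimension $\Omega(k)$. We show that the dependence on $d$ becomes linear once a small fraction of the elements is discarded. We also replace the factor $l$ in the upper bound by $O(l/\log l)$, uniformly in $k$, which makes the two bounds meet.

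The results are arranged as follows:
\begin{enumerate}
\item Section~\ref{kc} fixes notation and definitions.
\item Section~\ref{s012} shows that weak scalability rules out any compression of binary data.
\item Section~\ref{s01} contains the main results, Theorems~\ref{capacity} and~\ref{width}:
\begin{itemize}
\item we construct $(A_{0,1})$-autoencoders of width $O(d\log(k/\delta))$ for every distribution supported on $d+1$ consecutive levels (Theorem~\ref{window}); and
\item we prove matching limits for all monotonic encoders and decoders.
\end{itemize}
\item Section~\ref{s0} records the comparison with $(A_0)$-autoencoders.
\item Section~\ref{app} treats networks of polynomial size, the mean squared error, and approximate fixed points for real-valued data.
\item Section~\ref{frd} lists the questions that remain open.
\end{enumerate}

\section{Key concepts}\label{kc}

Vectors are ordered coordinatewise, $[k]=\{1,\dots,k\}$, and logarithms are natural. We identify $x\in\cube$ with the subset of $[k]$ that it indicates, so that $x\le y$ means $x\subseteq y$ and $|x|=\sum_i x_i$. A \emph{level} is a set of the form $\{x:|x|=s\}$. A \emph{$p$-random subset} of a finite set contains each element independently with probability $p$. Unless stated otherwise, constants are absolute. Standard inequalities are collected in Appendix~\ref{known}.

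\begin{definition}[\cite{PCG}]
A continuous mapping $f\colon\R^s_+\to\R^r_+$ is an \emph{$(A_0)$-mapping}. It is an \emph{$(A_{0,1})$-mapping} if it is also monotonic, that is, $x\le y$ implies $f(x)\le f(y)$. It is an \emph{$(A_{0,1,2})$-mapping} if it is monotonic and weakly scalable, the latter meaning that $f(\rho x)\le\rho f(x)$ for all $x$ and all $\rho\ge1$.
\end{definition}

\begin{definition}\label{ae}
An \emph{autoencoder of width $l$} is a composition $T=D\circ E$ of an encoder $E\colon\R^k_+\to\R^l_+$ and a decoder $D\colon\R^l_+\to\R^k_+$. It belongs to one of the above classes if both $E$ and $D$ do. We write
\[
F_{0,1}(k,l)=\max_T\ 2^{-k}\,|\Fix(T)\cap\cube|,
\]
where $T$ ranges over the $(A_{0,1})$-autoencoders of width $l$, and we define $F_{0,1,2}$ and $F_0$ in the same way. Finally,
\[
l^\star(k,\delta)=\min\{l\ge1:\ F_{0,1}(k,l)\ge1-\delta\}.
\]
\end{definition}

Width always refers to the bottleneck; the other layers are unrestricted. Note that $F_{0,1}$ is nondecreasing in $l$ and that $l^\star(k,\delta)\le k$.

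\begin{definition}[\cite{DM}]
The \emph{dimension} $\dim G$ of $G\subseteq\cube$ is the least $l$ for which some $\varphi\colon G\to\R^l$ satisfies $x\le y\iff\varphi(x)\le\varphi(y)$ for all $x,y\in G$.
\end{definition}

\section{Fixed points of $(A_{0,1,2})$-autoencoders}\label{s012}

This class contains the networks with nonnegative weights and biases whose activation functions are continuous, nonnegative, and concave on $\R_+$ \cite[Section~3]{PCG}. We allow any two input values, so that the conclusion does not depend on inputs lying on the boundary of the cone.

\begin{proposition}\label{scalable}
Let $0\le a<b$. An $(A_{0,1,2})$-autoencoder of width $l$ has at most $2^l$ fixed points in $\{a,b\}^k$. Consequently, $F_{0,1,2}(k,l)=2^{l-k}$ for $l\le k$.
\end{proposition}

\begin{proof}
Put $z=E(b,\dots,b)$. Monotonicity and weak scalability give $(a/b)z\le E(x)\le z$ for $x\in\{a,b\}^k$. Let $J(x)=\{j:E_j(x)>(a/b)z_j\}$, and suppose that two fixed points $x,y\in\{a,b\}^k$ have $J(x)=J(y)$. For $j\notin J(y)$ we have $E_j(x)=E_j(y)$. For $j\in J(y)$ we have $aE_j(x)\le az_j<bE_j(y)$. Hence $E(x)\le\rho E(y)$ for some $\rho\ge1$ with $\rho a<b$. Applying $D$ gives $x\le\rho y$, so $y_i=a$ forces $x_i=a$. By symmetry, $x=y$. Thus $J$ is injective on these fixed points, and it takes at most $2^l$ values. The bound is attained by copying $l$ coordinates and setting the others equal to $a$.
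\end{proof}

\section{Fixed points of $(A_{0,1})$-autoencoders}\label{s01}

The limits proved in this section hold for all monotonic encoders and decoders. The constructions use only networks of the following kind.

\begin{assumption}\label{A}
Every layer has the form $x\mapsto\sigma(Wx+b)$, where $W$ has nonnegative entries, $b$ is real, and $\sigma(\xi)=\min\{1,\max\{0,\xi\}\}$ is applied coordinatewise.
\end{assumption}

Such networks are $(A_{0,1})$-mappings. Our main results are the next two theorems.

\begin{theorem}\label{capacity}
There are constants $c,C>0$ such that, for all $k,l\ge2$,
\[
c\,\min\Big\{1,\frac{l}{\sqrt k\,\log k}\Big\}\ \le\ F_{0,1}(k,l)\ \le\ C\,\min\Big\{1,\frac{l}{\sqrt k\,\log l}\Big\}.
\]
In particular, the two bounds agree up to a factor $O(1/\varepsilon)$ if $l\ge k^\varepsilon$ with $0<\varepsilon\le1$.
\end{theorem}

\begin{theorem}\label{width}
Uniformly for $k\ge2$ and $0<\delta\le1/2$,
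\[
l^\star(k,\delta)=\Theta\Big(\min\Big\{k,\ \sqrt{k\log(1/\delta)}\,\log(k/\delta)\Big\}\Big).
\]
\end{theorem}

In both theorems, the autoencoders that we construct have six layers and satisfy Assumption~\ref{A}. We proceed in four steps:
\begin{enumerate}
\item We reduce the problem to one about dimension (Lemma~\ref{realize}).
\item We construct large sets of small dimension (Theorem~\ref{window}).
\item We show that, in a narrow autoencoder, a random superset of a fixed point is rarely a fixed point (Lemmas~\ref{hidden} and~\ref{flexible}).
\item We combine these results in Section~\ref{proofs}.
\end{enumerate}

\subsection{Fixed point sets and dimension}

A single neuron satisfying Assumption~\ref{A} computes either of the gates
\[
\OR(\xi_1,\dots,\xi_r)=\sigma(\xi_1+\dots+\xi_r),\qquad
\AND(\xi_1,\dots,\xi_r)=\sigma(\xi_1+\dots+\xi_r-r+1).
\]
The next lemma is a variant of monotone interpolation \cite{MR}.

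\begin{lemma}\label{realize}
If a nonempty set $G\subseteq\cube$ consists of fixed points of an $(A_{0,1})$-autoencoder of width $l$, then $\dim G\le l$. Conversely, if $\dim G\le l$, then $G\subseteq\Fix(T)$ for a six-layer autoencoder $T$ of width $l$ satisfying Assumption~\ref{A}.
\end{lemma}

\begin{proof}
For the first assertion take $\varphi=E$. For the second, let $\varphi$ be as in the definition of dimension. Replacing values by ranks, we may assume that $\varphi(G)\subseteq[N]^l$, where $N=|G|$. With indices $u\in G$, $j\in[l]$, $r\in[N]$, and $i\in[k]$, define the six layers by
\begin{align*}
a_u&=\AND(x_i:i\in u), & b_{jr}&=\OR(a_u:\varphi_j(u)\ge r), & z_j&=\sigma\big(\textstyle\sum_r b_{jr}/N\big),\\
b'_{jr}&=\sigma(Nz_j-r+1), & a'_u&=\AND(b'_{j,\varphi_j(u)}:j\in[l]), & y_i&=\OR(a'_u:i\in u).
\end{align*}
For $x\in G$, the code is $z=\varphi(x)/N$. Hence $a'_u=1$ exactly when $\varphi(u)\le\varphi(x)$, that is, when $u\subseteq x$. It follows that $y=x$.
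\end{proof}

Since $\dim\cube=k$ (Fact~\ref{standard}), width $k$ is necessary if every binary vector is to be fixed.

\subsection{Construction of narrow $(A_{0,1})$-autoencoders}

The encoder is built from independent random collections of subsets of $[k]$, called terms. Each collection is a Poisson version of Talagrand's random DNF \cite{Talagrand}. Inputs containing exactly one term of such a DNF have been exploited in monotonicity testing \cite{BB}. Here we use them for a different purpose: two monotonic coordinates suffice to identify a unique term, however large it is. A constant fraction of the collections contain several terms of the input and identify nothing. We overcome this with a unique-neighbor argument, in the spirit of expander codes \cite{SS}.

\begin{theorem}\label{window}
Let $s$ and $d\ge1$ be integers, let $0<\delta<1$, and let $\mu$ be any probability measure on $X=\{x\in\cube: s\le|x|\le s+d\}$. Then there is $G\subseteq X$ with
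\[
\mu(G)\ge1-\delta\qquad\text{and}\qquad \dim G\le 3500\,d\log(4k/\delta).
\]
Hence $\mu(\Fix(T))\ge1-\delta$ for a six-layer autoencoder $T$ of at most this width that satisfies Assumption~\ref{A}.
\end{theorem}

\begin{proof}
\emph{Part 1: The encoder.} Put
\[
\theta=\frac1{48},\qquad M=\lceil1728\,d\log(4k/\delta)\rceil,\qquad \gamma=\frac{\theta M}{6d}\ge6\log(4k/\delta).
\]
We form $M$ random \emph{groups} of terms. Independently for every $j\in[M]$ and every $\tau\subseteq[k]$, group $j$ receives a Poisson number of copies of $\tau$, with mean $\theta(1+1/d)^{-s}d^{-|\tau|}$. Each copy is a \emph{term}. Give all terms distinct labels $\lambda(\tau)\in(0,1)$, and set
\[
\varphi_j^+(x)=\max_{\tau\subseteq x}\lambda(\tau),\qquad \varphi_j^-(x)=\max_{\tau\subseteq x}\,(1-\lambda(\tau)),
\]
where $\tau$ ranges over the terms of group $j$ and an empty maximum is $0$. This defines a monotonic mapping $\varphi\colon\cube\to\R^{2M}$, and $2M\le3500\,d\log(4k/\delta)$.

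Call a group \emph{ambiguous at $y$} if at least two of its terms are contained in $y$. We will use the following property:
\begin{quote}
$(*)$ If $\varphi(x)\le\varphi(y)$, and group $j$ has a term $\tau$ with $\tau\subseteq x$ and $\tau\not\subseteq y$, then group $j$ is ambiguous at $y$.
\end{quote}
Indeed, we have $\varphi_j^+(y)\ge\lambda(\tau)>0$ and $\varphi_j^-(y)\ge1-\lambda(\tau)>0$. Since $\tau\not\subseteq y$, the set $y$ must contain one term of the group with a larger label than $\tau$ and one with a smaller label.

\emph{Part 2: Regular inputs.} Let $G$ be the set of $x\in X$ with the following properties:
\begin{itemize}
\item[(P1)] for every $A\subseteq x$ with $1\le|A|\le d$, more than $\gamma|A|$ groups have a term $\tau\subseteq x$ with $|\tau\cap A|=1$;
\item[(P2)] at most $\gamma d$ groups are ambiguous at $x$;
\item[(P3)] for every $i\notin x$, at most $\gamma$ groups are ambiguous at $x$ and also have a term $\tau$ with $\tau\setminus x=\{i\}$.
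\end{itemize}
Fix $x\in X$. We show that $\Prob(x\notin G)\le\delta$. The number of terms of a given group that are contained in $x$ is Poisson with mean
\[
\theta_x=\theta(1+1/d)^{|x|-s}\in[\theta,e\theta].
\]

For (P1), fix $A\subseteq x$ of size $a\le d$. The number of terms $\tau\subseteq x$ of a given group with $|\tau\cap A|=1$ is Poisson with mean $\theta_x(a/d)(1+1/d)^{-a}\ge\theta a/(ed)$. Such a term exists with probability at least $1-e^{-\theta a/(ed)}\ge\theta a/(3d)$. The expected number of groups counted in (P1) is therefore at least $2\gamma a$. By Fact~\ref{chernoff}, the condition fails for $A$ with probability at most $e^{-\gamma a/4}$.

A group is ambiguous at $x$ with probability at most $\theta_x^2/2\le4\theta^2=\theta/12$. The expected number of ambiguous groups is thus at most $\gamma d/2$, and (P2) fails with probability at most $e^{-\gamma/6}$.

For (P3), fix $i\notin x$. The number of terms of a given group with $\tau\setminus x=\{i\}$ is Poisson with mean $\theta_x/d\le1/d$. It is independent of the terms contained in $x$. The expected number of groups counted in (P3) is thus at most $M\theta/(12d)=\gamma/2$, and the condition fails for $i$ with probability at most $e^{-\gamma/6}$.

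Since $e^{-\gamma/6}\le\delta/(4k)$, a union bound gives
\[
\Prob(x\notin G)\le\sum_{a\ge1}k^a\Big(\frac{\delta}{4k}\Big)^a+(k+1)\frac{\delta}{4k}\le\frac\delta3+\frac\delta2<\delta .
\]
Hence $\Ex\,\mu(G)\ge1-\delta$, and we fix groups for which $\mu(G)\ge1-\delta$.

\emph{Part 3: The encoder reflects the order on $G$.} Let $x,y\in G$ satisfy $\varphi(x)\le\varphi(y)$, and suppose that $A=x\setminus y$ is nonempty. By $(*)$, every group having a term $\tau\subseteq x$ that meets $A$ is ambiguous at $y$.

If $|A|\ge d$, apply (P1) for $x$ to a $d$-element subset of $A$. We obtain more than $\gamma d$ groups that are ambiguous at $y$, contrary to (P2) for $y$.

If $|A|<d$, apply (P1) to $A$ itself. By the pigeonhole principle, there is $i\in A$ such that more than $\gamma$ groups have a term $\tau\subseteq x$ with $\tau\cap A=\{i\}$. Each such term satisfies $\tau\setminus y=\{i\}$, and each such group is ambiguous at $y$. This contradicts (P3) for $y$.

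Therefore $x\subseteq y$, and $\dim G\le2M$. The last assertion follows from Lemma~\ref{realize}.
\end{proof}

\subsection{Obstructions to fixed points}

The next lemma adapts the method of totally disguised items in group testing to linear orders. In that setting, the use of positive correlation appears in \cite{Aldridge}, and the extraction of independent items in \cite{CGHL,BSP}.

\begin{definition}
Let $V$ be a finite set carrying $l$ linear orders. A set $S$ \emph{hides} $i\in V$ if $i\notin S$ and, in each of the orders, some element of $S\cap V$ lies above $i$.
\end{definition}

\begin{lemma}\label{hidden}
Let $V$ have $v$ elements and carry $l\le v/8$ linear orders. Let $\psi(p)$ be the probability that a $p$-random subset $S$ of $V$ hides no element.
\begin{enumerate}
\item If $0<p\le1/2$, then $1-\psi(p)\ge\frac12\exp(-16l/(pv))$.
\item There is a constant $l_0\ge4$ with the following property. If $l_0\le l\le v^{3/4}$ and $p_0=64l/(v\log l)$, then $\psi(p)\le2/l$ for $p_0\le p\le1/2$, and $\int_0^1\psi(p)\,dp\le2p_0$.
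\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<p\le1/2$, put $q=\frac12\exp(-16l/(pv))$, and let $K\ge1$ be an integer. Consider any $U\subseteq V$ with $|U|\ge v/2$. For $i\in U$, let $r_j(i)$ be the number of elements of $U$ above $i$ in order $j$, and let $J(i)=\{j:r_j(i)<K\}$. At most $l\le v/8$ elements have $r_j(i)=0$ for some $j$. For the others, put
\[
h(i)=-\sum_{j=1}^l\log\big(1-(1-p)^{r_j(i)}\big).
\]
In each order, every rank occurs at most once. Hence $\sum_i|J(i)|\le lK$ and
\[
\sum_i h(i)\le-l\int_0^\infty\log(1-e^{-pt})\,dt=\frac{\pi^2l}{6p}\le\frac{2l}{p}.
\]
So at most $v/8$ elements have $h(i)>16l/(pv)$, and at most $v/8$ have $|J(i)|>8lK/v$. As $|U|>3v/8$, some $i\in U$ avoids all three exceptional sets. By Harris' inequality, this element is hidden by $S\cap U$ with probability at least $(1-p)e^{-h(i)}\ge q$.

1) Take $U=V$ in the above argument.

2) For the element $i$ just chosen, let $H$ be the event that $i\notin S$ and that $S\cap U$ has an element above $i$ in every order $j\in J(i)$. Then $\Prob(H)\ge q$, and $H$ depends on at most $b=1+8lK^2/v$ elements of $U$. Start with $U=V$, delete these elements, and repeat as long as $|U|\ge v/2$. This deterministic procedure produces at least $v/(2b)$ independent events, each of probability at least $q$.

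Suppose that one of these events occurs and that $S$ meets the top $K$ elements of $V$ in every order. Then the corresponding $i$ is hidden, because for $j\notin J(i)$ all of those $K$ elements lie above $i$. Thus, for $K\le v$,
\begin{equation}\label{psi1}
\psi(p)\le le^{-pK}+\exp\big(-qv/(2b)\big).
\end{equation}
Now let $p_0\le p\le1/2$ and $K=\lceil2\log l/p\rceil$. If $l_0$ is large, then
\[
q\ge\tfrac12\,l^{-1/4},\qquad K\le\frac{v\log^2l}{16\,l}\le v,\qquad b\le\frac{v\log^4l}{l}.
\]
Hence \eqref{psi1} gives $\psi(p)\le1/l+\exp(-l^{3/4}/(4\log^4l))\le2/l$.

For the integral we need a second estimate. If $S$ meets the top $\lfloor v/(2l)\rfloor\ge v/(4l)$ elements of every order, then each element outside these top sets is either hidden or in $S$. There are at least $v/2$ such elements. Therefore, for all $p\in[0,1]$,
\[
\psi(p)\le le^{-pv/(4l)}+p^{v/2}.
\]
Put $p_1=8l\log l/v$. Since $v\ge l^{4/3}$, we have $p_0\le p_1\le1/2$ for large $l_0$. Splitting the integral at $p_0$ and $p_1$, we obtain
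\[
\int_0^1\psi(p)\,dp\le p_0+\frac{2p_1}{l}+\frac4v+\frac2v=p_0+\frac{16\log l+6}{v}\le2p_0 .\qedhere
\]
\end{proof}

To apply this lemma, we need many coordinates that occur in fixed points close to a given one. The next lemma shows that they are almost always available, even when the fixed points are sparse. The idea is related to the flexible sets of Lu and Milans \cite{LM}.

\begin{lemma}\label{flexible}
Let $T=D\circ E$ be an $(A_{0,1})$-autoencoder of width $l$, and let $G=\Fix(T)\cap\cube$. For $u\in G$, put
\[
V(u)=\{i\notin u:\ x\setminus u=\{i\}\text{ for some }x\in G\}.
\]
For each $j\in[l]$, order $V(u)$ by increasing values of $E_j(u\cup\{i\})$, breaking ties arbitrarily. Then:
\begin{enumerate}
\item if $S\subseteq[k]$ hides an element of $V(u)$, then $u\cup S\notin G$;
\item the set $G'=\{u\in G:|V(u)|\ge k/8\}$ satisfies $|G\setminus G'|\le(8/k+e^{-k/8})2^k$.
\end{enumerate}
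\end{lemma}

\begin{proof}
1) Let $i$ be hidden, and choose $x\in G$ with $x\setminus u=\{i\}$. For each $j$, there is $i_j\in S$ with
\[
E_j(x)\le E_j(u\cup\{i\})\le E_j(u\cup\{i_j\})\le E_j(u\cup S).
\]
Since $D$ is monotonic, $T_i(u\cup S)\ge T_i(x)=1$. But $i\notin u\cup S$, so $u\cup S$ is not fixed.

2) Consider the pairs $(u,i)$ with $u\in G$ and $i\notin u\cup V(u)$. If two distinct pairs satisfied $u\cup\{i\}=u'\cup\{i'\}$, then $u'\setminus u=\{i\}$, which would put $i$ in $V(u)$. So there are at most $2^k$ pairs. Every $u\in G\setminus G'$ with $|u|\le3k/4$ occurs in at least $k/8$ of them. By Fact~\ref{chernoff}, at most $e^{-k/8}2^k$ sets have $|u|>3k/4$.
\end{proof}

\subsection{Proofs of the main results}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{capacity}]
Write $N_k=\binom{k}{\lfloor k/2\rfloor}=\Theta(2^k/\sqrt k)$.

\emph{Lower bound.} A single level has dimension at most two: number its elements and send the $r$-th one to $(r,-r)$. Thus $F_{0,1}(k,l)\ge2^{-k}N_k$, which suffices if $l<3500\log(8k)$. Otherwise, let $d$ be the integer part of $\min\{\sqrt k,\ l/(3500\log(8k))\}$. The $d+1$ central levels contain $\Omega(d\,2^k/\sqrt k)$ points. Apply Theorem~\ref{window} to the uniform measure on these levels, with $\delta=1/2$.

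\emph{Upper bound.} The bound is trivial if $k$ is bounded or if $l>(k/8)^{3/4}$. By monotonicity in $l$, we may therefore assume that $k$ is large and that $l_0\le l\le(k/8)^{3/4}$. Take $T$, $G$, and $G'$ as in Lemma~\ref{flexible}.

Let $\xi_1,\dots,\xi_k$ be independent and uniform on $[0,1]$, and put $u_t=\{i:\xi_i\le t\}$. Let $Z$ be the total time $t\in[0,1]$ that this increasing chain spends in $G'$. Then
\[
\Ex Z=\sum_{u\in G'}\int_0^1t^{|u|}(1-t)^{k-|u|}\,dt=\sum_{u\in G'}\frac{1}{(k+1)\binom{k}{|u|}}\ge\frac{|G'|}{(k+1)N_k}.
\]
If the chain never enters $G'$, then $Z=0$. Otherwise, condition on its history up to the first entrance, say at time $t$ and in the point $u$. The variables $\xi_i$ with $i\notin u$ are then independent and uniform on $(t,1]$. Hence $u_{t+(1-t)p}$ is the union of $u$ and a $p$-random subset of its complement. Lemma~\ref{flexible}, point 1, and Lemma~\ref{hidden}, point 2, bound the conditional expectation of $Z$ by
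\[
\int_0^1\psi(p)\,dp\le\frac{128\,l}{|V(u)|\log l}\le\frac{1024\,l}{k\log l}.
\]
Therefore $|G'|\le2048\,N_k\,l/\log l$. By Lemma~\ref{flexible}, point 2, we also have $|G\setminus G'|=O(N_k)$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{width}]
\emph{Upper bound.} By Fact~\ref{chernoff}, all but a fraction $\delta/2$ of the cube lies in $d+1$ consecutive levels, where $d=\lceil\sqrt{2k\log(4/\delta)}\,\rceil$. Apply Theorem~\ref{window} to the uniform measure on these levels, with $\delta/2$ in place of $\delta$, and recall that $l^\star\le k$.

\emph{Lower bound.} We may assume that $k$ is large. Put $L=\log(1/\delta)$ and $l=l^\star(k,\delta)$. Since $F_{0,1}(k,l)\ge1/2$, Theorem~\ref{capacity} gives $l=\Omega(\sqrt k\log k)$. This settles the case $L\le12$, and it shows that $l\ge\max\{l_0,\sqrt k\}$. It remains to treat $12\le L\le k^{1/3}$. Indeed, at $L=k^{1/3}$ the claimed bound is already $\Omega(k)$, and $l^\star$ is nondecreasing in $L$. We may also assume that $l\le k/64$.

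Choose $T$ of width $l$ with $|G|\ge(1-\delta)2^k$. Lemma~\ref{flexible} gives $|G'|\ge2^{k-1}$. Let $u$ be uniform on the cube, and let $S$ be an independent $p$-random subset of $[k]$, where $p=\sqrt{L/(2k)}$. The set $u\cup S$ is $\frac{1+p}2$-random. By Fact~\ref{bias},
\begin{equation}\label{shift}
\Prob(u\cup S\notin G)\le\big(\delta e^{p^2k}\big)^{1/2}=e^{-L/4}.
\end{equation}
Conditioning on $u\in G'$ and using point 1 of Lemmas~\ref{hidden} and~\ref{flexible}, we see that the left side of \eqref{shift} is at least $\frac14\exp(-128l/(pk))$. Since $L/4-\log4\ge L/8$, it follows that
\begin{equation}\label{first}
l\ge pkL/1024.
\end{equation}
We claim that also
\begin{equation}\label{second}
l\ge pk\log k/1024.
\end{equation}
Suppose not. Since $pk\le k^{2/3}$, we then have $l\le(k/8)^{3/4}$. Since $\log l\ge\frac12\log k$, we also have $p\ge512l/(k\log l)$. Thus Lemma~\ref{hidden}, point 2, applies to $V(u)$ for every $u\in G'$. The left side of \eqref{shift} is then at least $\frac12(1-2/l)\ge\frac14>e^{-3}$, a contradiction.

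Adding \eqref{first} and \eqref{second} gives $l=\Omega(\sqrt{kL}\,(L+\log k))$, as required.
\end{proof}

\begin{remark}
By Theorem~\ref{width}, width $o(k)$ is possible if and only if $\log(1/\delta)=o(k^{1/3})$. By Theorem~\ref{capacity}, applied to the central levels, the order $d\log k$ in Theorem~\ref{window} cannot be improved when $\delta$ and $\varepsilon$ are fixed and $k^\varepsilon\le d\le\sqrt k$.
\end{remark}

\section{Fixed points of $(A_0)$-autoencoders}\label{s0}

The following standard observation confirms that the limits of Section~\ref{s01} are caused by monotonicity alone.

\begin{fact}
$F_0(k,1)=1$ for every $k$.
\end{fact}

\begin{proof}
The encoder $E(x)=\sum_i2^{-i}x_i$ is injective on $\cube$. Let $D$ be the piecewise linear interpolation of its inverse, extended by a constant beyond the last node.
\end{proof}

\section{Applications}\label{app}

\subsection{Autoencoders of polynomial size}

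The hidden layers in Lemma~\ref{realize} may be exponentially large. One might suspect that this is essential, since nonnegative weights can force an exponential increase in size \cite{MR}. The next theorem shows that, up to one logarithmic factor in the width, it is not.

\begin{theorem}\label{poly}
Let $k\ge2$, $1\le d\le k$, and $0<\delta\le1/2$. Let $\mu$ be a probability measure supported on $d+1$ consecutive levels of $\cube$. Then there is an autoencoder $T$ of width $O(d\log^2(k/\delta))$ that satisfies Assumption~\ref{A} and has $\mu(\Fix(T))\ge1-\delta$. Its number of neurons and the bit lengths of its parameters are polynomial in $k/\delta$.
\end{theorem}

\begin{proof}
See Appendix~\ref{polyproof}.
\end{proof}

In particular, networks of polynomial size and width $O(\sqrt k\log^2k)$ fix $99\%$ of the cube.

\subsection{The mean squared error}

Autoencoders are usually trained with the loss $\mathcal L(T)=\frac1k\Ex\|T(x)-x\|_2^2$. Let $x$ be uniform on $\cube$. The constant output $(\frac12,\dots,\frac12)$ has loss $1/4$. The autoencoders of Theorem~\ref{width} have outputs in $[0,1]^k$, so their loss is at most $\delta$. We now show that at width $o(\sqrt k)$, a monotonic autoencoder is asymptotically no better than the constant output.

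\begin{proposition}\label{mse}
Every $(A_{0,1})$-autoencoder of width $l$ satisfies $\mathcal L(T)\ge\frac14-\frac32(l/\sqrt k)^{1/2}$.
\end{proposition}

\begin{proof}
We may assume that $l\le\sqrt k$. We may also assume that $D$ takes values in $[0,1]^k$, since clipping preserves monotonicity and does not increase the loss. Put $g_i=\Ex[T_i(x)\mid x_i=1]-\Ex[T_i(x)\mid x_i=0]$. Expanding the square around $1/2$ gives $\Ex(T_i(x)-x_i)^2\ge\frac14-\frac12g_i$.

Define $p$ by $p\sqrt k=(l/\sqrt k)^{1/2}\le1$. Let $u$ be uniform, and let $S$ be an independent $p$-random subset of $[k]$. For $i\notin u$, put $y^i=u\cup(S\setminus\{i\})$, and call $i$ \emph{exposed} if $E_j(u\cup\{i\})>E_j(y^i)$ for some $j$. For fixed $u$ and $j$, order the complement of $u$ by the values $E_j(u\cup\{i\})$. An element with $r$ elements above it is exposed through $j$ with probability at most $(1-p)^r$. So the expected number of exposed elements is at most $l/p$.

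Now condition on $i\notin u$. Then $u\cup\{i\}$ is uniform on $\{x:x_i=1\}$. By Fact~\ref{bias}, the law of $y^i$ is within total variation distance $p\sqrt k$ of the uniform law on $\{x:x_i=0\}$. If $i$ is not exposed, then $T_i(u\cup\{i\})\le T_i(y^i)$. Hence $g_i\le\Prob(i\text{ is exposed}\mid i\notin u)+p\sqrt k$, and
\[
\frac1k\sum_ig_i\le\frac{2l}{pk}+p\sqrt k=3\,(l/\sqrt k)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Approximate fixed points for real-valued data}

Theorem~\ref{window} assumes no independence, sparsity, or low-dimensional structure. It therefore gives a general sufficient condition for the approximate reconstruction discussed in \cite[Section~6.1]{PCG}. The only relevant statistic is the variance of the total intensity.

\begin{corollary}\label{real}
Let $x$ be a random vector in $[0,1]^k$, $k\ge2$, with $\operatorname{Var}(\sum_ix_i)\le\beta^2$. Let $q\ge1$ be an integer, and let $0<\delta\le1/2$. There is an autoencoder $T$ satisfying Assumption~\ref{A}, of width
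\[
O\big((q\beta+\sqrt k)\,\delta^{-1/2}\log(qk/\delta)\big),
\]
such that, with probability at least $1-\delta$, we have $\|T(x)-x\|_\infty\le1/q$ and $T(x)\in\Fix(T)$.
\end{corollary}

\begin{proof}
For $\omega\in[0,1)^k$, put $Q_i(x)=\lfloor qx_i+\omega_i\rfloor$. If $\omega$ is uniform, then, given $x$, the $Q_i$ are independent, with means $qx_i$ and variances at most $1/4$. So we can fix $\omega$ such that
\[
\Ex\Big(\sum_iQ_i(x)-q\,\Ex\sum_ix_i\Big)^2\le q^2\beta^2+k/4 .
\]
Let $B(x)\in\{0,1\}^{qk}$ have the entries $\mathbf 1[Q_i(x)\ge r]$ for $i\in[k]$ and $r\in[q]$, so that $|B(x)|=\sum_iQ_i(x)$. By Chebyshev's inequality, with probability at least $1-\delta/3$ the vector $B(x)$ lies in a fixed set of $O((q\beta+\sqrt k)\delta^{-1/2})$ consecutive levels. Theorem~\ref{window}, applied to the conditional law, gives an autoencoder of the stated width that fixes $B(x)$ with probability at least $1-2\delta/3$.

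Precede this autoencoder by the layer with neurons $\sigma(R(qx_i+\omega_i-r)+1)$. This layer outputs $B(x)$ unless some $qx_i+\omega_i-r$ lies in $(-1/R,0)$. Choose $R$ so large that this has probability at most $\delta/3$ and that $1/R\le\min_i(1-\omega_i)$. Append a layer that averages the $q$ entries belonging to each $i$. With probability at least $1-\delta$, the resulting network outputs $Q(x)/q$, which is within $1/q$ of $x$. On the same event, the first layer maps $Q(x)/q$ to $B(x)$, so this output is a fixed point.
\end{proof}

For fixed accuracy and confidence, a bottleneck of width $o(k)$ is thus available whenever the total intensity has standard deviation $o(k/\log k)$.

\section{Future research directions}\label{frd}

Three logarithmic gaps remain. Theorem~\ref{capacity} does not determine the order of $F_{0,1}(k,l)$ for $l=k^{o(1)}$. The width needed for a small constant mean squared error is only located between the orders $\sqrt k$ and $\sqrt k\log k$. We also do not know whether the additional logarithm in Theorem~\ref{poly} is necessary.

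Our results concern expressive power, and we have not optimized the constants. Any code that stores about $k$ bits in $l$ numbers needs about $k/l$ bits of precision per number, and ours are no exception. The impossibility results hold at every precision. It is open how the attainable width changes under noise in the bottleneck, and whether training can find autoencoders close to the optimal width.

\section{Conclusion}

The three classes of nonnegative networks have very different capacities as autoencoders. To reconstruct $99\%$ of the binary inputs exactly, weakly scalable monotonic networks need width $k$, general nonnegative networks need width $1$, and monotonic networks need width of order $\sqrt k\log k$. The last rate is attained with nonnegative weights and real biases. For general data, small fluctuations of the total intensity are enough to make a narrow monotonic bottleneck possible.

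\appendix

\section{Known results}\label{known}

\begin{fact}[\cite{DM}]\label{standard}
For $k\ge3$, the singletons of $[k]$ together with their complements form a set of dimension $k$. For every $k\ge1$, $\dim\cube=k$.
\end{fact}

\begin{fact}[Chernoff--Hoeffding bounds]\label{chernoff}
Let $Z$ be a sum of independent $\{0,1\}$-valued variables. If $\Ex Z\ge m$, then $\Prob(Z\le m/2)\le e^{-m/8}$. If $\Ex Z\le m$, then $\Prob(Z\ge2m)\le e^{-m/3}$. If there are $k$ summands and $t>0$, then each of $\Prob(Z\ge\Ex Z+t)$ and $\Prob(Z\le\Ex Z-t)$ is at most $e^{-2t^2/k}$.
\end{fact}

\begin{fact}[Harris' inequality \cite{Harris}]
Increasing events $H_1,\dots,H_l$ determined by a $p$-random subset of a finite set satisfy $\Prob(\bigcap_jH_j)\ge\prod_j\Prob(H_j)$.
\end{fact}

\begin{fact}\label{bias}
The density of a $\frac{1+p}2$-random subset of $[k]$ with respect to the uniform law has second moment $(1+p^2)^k\le e^{p^2k}$. By the Cauchy--Schwarz inequality, an event of uniform probability at most $\delta$ therefore has probability at most $(\delta e^{p^2k})^{1/2}$ under the biased law. If $p^2k\le1$, the total variation distance between the two laws is at most $\frac12(e^{p^2k}-1)^{1/2}\le p\sqrt k$.
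\end{fact}

\section{Proof of Theorem~\ref{poly}}\label{polyproof}

We replace the terms of Theorem~\ref{window} by paths in small random graphs. We then use two known devices: the monotone simulation of negation on a single level \cite{Berkowitz}, and decoding by a minimum over pools, as in the Count-Min sketch \cite{CM}. All neurons take values in $[0,1]$, where $\sigma$ is the identity. Values can therefore be copied from layer to layer, and it suffices to describe acyclic circuits for the encoder and the decoder.

Let $\mu$ be supported on $s\le|x|\le s+d$, where $0\le s\le k$. Append $dk-s$ coordinates equal to $1$; these are supplied by biases. The padded input $\hat x$ has at most $2dk$ coordinates, and $\lambda=|\hat x|/(dk)$ lies in $[1,1+1/k]$. Put
\[
\Lambda=\log\frac{4k}{\delta},\quad w=\Big\lceil\frac{300k^3\Lambda}{\delta}\Big\rceil,\quad M=\lceil8dw\Lambda\rceil,\quad h=\lceil50d\Lambda\rceil,\quad J=\Big\lceil eh\log\frac{4M}{\delta}\Big\rceil .
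\]
Then $M\le9dw\Lambda$ and $J=O(d\log^2(k/\delta))$.

\medskip\noindent\emph{Part 1: Random graphs and pools.}
Take $M$ copies of the following directed graph. Its vertices are arranged in columns $0,\dots,k$. The first and last columns have one vertex each, and the others have $w$ vertices each. Every vertex has an edge to every vertex of the next column.

Label all edges independently. An edge receives each padded coordinate as its label with probability $1/(dkw)$, and otherwise it receives no label. An edge is \emph{open} if it has a label belonging to $\hat x$, which happens with probability $\lambda/w$. A \emph{route} is a path from the first column to the last. A route is open if all its edges are open, and a graph is \emph{active} if it has an open route. Finally, form $J$ \emph{pools}, each containing each graph independently with probability $1/h$.

We claim that, for fixed $x$, each of the following fails with probability at most $\delta/4$:
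\begin{itemize}
\item[(a)] no graph has two open routes;
\item[(b)] every $i\in x$ is a label on an open route of some graph;
\item[(c)] fewer than $h$ graphs are active;
\item[(d)] if (c) holds, then every graph belongs to a pool containing no other active graph.
\end{itemize}

In one graph, the expected number of open routes is $w^{k-1}(\lambda/w)^k\in[1/w,e/w]$. Condition on a given route being open and on its labels. A second open route contains an open detour, which joins two vertices of the first route at some distance $r\ge2$ and has its inner vertices off that route. For each of the at most $k^2$ pairs of endpoints, the expected number of open detours is at most $w^{r-1}(\lambda/w)^r\le e/w$. A second open route thus has conditional probability at most $ek^2/w\le1/2$. Hence (a) fails with probability at most $Me^2k^2/w^2\le9e^2k^3\Lambda/w\le\delta/4$.

Given that a route is open, its labels are independent and uniform on $\hat x$. They include a given $i\in x$ with probability at least $1-e^{-1/(2d)}\ge1/(4d)$. Summing over routes, we see that a given graph has exactly one open route, and that this route carries the label $i$, with probability at least $1/(8dw)$. So (b) fails with probability at most $ke^{-\Lambda}=\delta/4$.

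The expected number of active graphs is at most $eM/w\le25d\Lambda$. By Fact~\ref{chernoff}, (c) fails with probability at most $e^{-25\Lambda/3}\le\delta/4$.

If (c) holds, a given pool contains a given graph and no other active graph with probability at least $h^{-1}(1-1/h)^{h-1}\ge1/(eh)$. So (d) fails with probability at most $Me^{-J/(eh)}\le\delta/4$.

By averaging, we can fix labels and pools such that (a)--(d) hold on a set of inputs of $\mu$-measure at least $1-\delta$. Let $x$ be such an input.

\medskip\noindent\emph{Part 2: The encoder.}
Number the edges of each graph by $1,\dots,m$. Let $u^g_r$ be $1$ if edge $r$ of graph $g$ lies on an open route, and $0$ otherwise. These bits are computed by polynomially many $\AND$ and $\OR$ gates, using forward and backward reachability. Let $\bar u^g_r$ be the $\OR$ of the bits $u^g_{r'}$ over the other edges $r'$ between the same two columns. By (a), $\bar u^g_r=1-u^g_r$ if $g$ is active, and $u^g_r=\bar u^g_r=0$ otherwise. Put
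\[
a^g=\sum_{r=1}^m2^{-r}u^g_r,\qquad \bar a^g=\sum_{r=1}^m2^{-r}\bar u^g_r .
\]
The code consists of the $2J$ numbers
\[
z_j=\sigma\Big(\sum_{g\in\text{pool }j}a^g\Big),\qquad \bar z_j=\sigma\Big(\sum_{g\in\text{pool }j}\bar a^g\Big).
\]
Since $a^g,\bar a^g\in[0,1)$, we have $(z_j,\bar z_j)\ge(a^g,\bar a^g)$ whenever pool $j$ contains $g$. By (c) and (d), equality holds for at least one such $j$.

\medskip\noindent\emph{Part 3: The decoder.}
Define a monotonic circuit $\Phi(z,\bar z)=(y_1,\dots,y_m)$ by the recursion
\begin{align*}
y_r&=\sigma\Big(1+2^m\Big[z+\sum_{r'<r}2^{-r'}\bar y_{r'}-1+2^{-r}\Big]\Big),\\
\bar y_r&=\sigma\Big(1+2^m\Big[\bar z+\sum_{r'<r}2^{-r'}y_{r'}-1+2^{-r}\Big]\Big).
\end{align*}
We show by induction on $r$ that the input $(a^g,\bar a^g)$ yields $y_r=u^g_r$ and $\bar y_r=\bar u^g_r$. If $g$ is inactive, both brackets are at most $-1/2$, and both outputs are $0$. If $g$ is active, the first bracket equals $\sum_{r'\ge r}2^{-r'}u^g_{r'}-2^{-r}$. This is nonnegative if $u^g_r=1$, and it is at most $-2^{-m}$ if $u^g_r=0$. Hence $y_r=u^g_r$, and the same argument applies to $\bar y_r$.

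Since $\Phi$ is monotonic, $u^g_r\le\Phi_r(z_j,\bar z_j)\le1$ for every pool $j$ containing $g$. The first inequality is an equality for at least one of these pools. Therefore
\[
\AND\big(\Phi_r(z_j,\bar z_j):\ \text{pool $j$ contains $g$}\big)=u^g_r ,
\]
even if some inputs of this gate are fractional. The $i$-th output of the decoder is the $\OR$ of these recovered bits over all edges with label $i$. It equals $0$ if $i\notin x$, because no such edge is open. It equals $1$ if $i\in x$, by (b). Thus $T(x)=x$.

All weights are nonnegative. The numbers $m$, $M$, and $J$ are polynomial in $k/\delta$, and all parameters are dyadic rationals of polynomial length. \hfill$\blacksquare$

\end{document}
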